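# Maximum Entropy and the Star in a Gray Sky

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inversion (ME) can superresolve objects that are nearly black. We ask what it returns for finitely many bright points on a background that is dim but not black, given exact Fourier coefficients on the circle up to order $k$. Fix $k$ and let at most $k$ such points brighten. Under Shannon's entropy, any background collapses, along subsequences, onto finitely many points. We characterize the entropies with this defect, under a standard existence condition. For $\int x^\gamma$ with $0<\gamma<1$, it occurs exactly when $\gamma\ge 1/3$.

For Shannon's entropy and a positive $C^2$ background, we then find the asymptotic point-spread function as $k$ and the contrast $\Lambda$ tend to infinity. Each point becomes a Gaussian, narrower than the Rayleigh distance by a factor of order $\sqrt\Lambda$, yet as wide as positivity allows. It is flanked by false peaks, the nearest of which are almost equally sharp. At distance $u/k$, with $1\ll u\ll k$, the logarithm of the reconstruction oscillates with an amplitude $A$ obeying $A\,I_1(A)/I_0(A)\sim3\Lambda/u^2$.

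**Key Words and Phrases.** Maximum entropy. Superresolution. Ringing. Trigonometric moment problem. High-pass signals.

## 1 Introduction

Maximum entropy inversion selects, among the nonnegative objects that fit the data, the one of greatest entropy. We study its diffraction-limited form. The object $x$ is a nonnegative measure on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal T_k$ denote the real trigonometric polynomials of degree at most $k$. The reconstruction is the density $\hat x\ge0$ solving

$$\min\int\phi(\hat x)\,dt\quad\text{subject to}\quad\int f\hat x\,dt=\int f\,dx\quad(f\in\mathcal T_k).\tag{1}$$

Shannon's entropy corresponds to $\phi(y)=y\log y$, and Burg's to $\phi(y)=-\log y$.

This is the noiseless, fine-grid version of the model in Section 4 of Donoho, Johnstone, Hoch and Stern [7], with $m=2k+1$ observations. They proved that positivity guarantees recovery of an object with fewer than $m/2$ nonzero pixels, and cannot guarantee it for one with more than $m$. Their Figure 3.2 illustrates how a nonzero background weakens ME. Their theory does not describe what ME returns in that case.

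We take the object to be $r\ge1$ distinct *stars* in a *sky* $w$:

$$x=w(t)\,dt+\lambda\sum_{j=1}^r a_j\delta_{t_j},\qquad a_j>0.\tag{2}$$

Two phenomena are familiar for such objects:

- (A) *sharpening* of the stars; and
- (B) *ringing* in the sky around them.

Nityananda and Narayan [14, 13] came closest to our question. They viewed ME as a nonlinear transform of a band-limited function and deduced that Shannon's entropy gives Gaussian peaks. They also compared a family of entropies, and observed that ripple persists around a source on a plateau. Their account is heuristic and numerical. For Burg's entropy, (1) has an explicit autoregressive solution, whose peaks have long been analyzed [10].

The rigorous theory for Shannon's entropy covers other ground. The convergence theorems of [1, 4] assume a density of finite entropy, which excludes stars, and [6] handles singular measures by first transforming the data. Matúš [11] studies exponential families near their boundary on a finite sample space. Stability bounds such as [8, 12] rest on positivity and do not distinguish ME from other fits. I know of no earlier determination of the width in (A), the amplitude in (B), or the entropies for which (B) destroys the sky.

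This paper makes three points.

[I] Whether the sky survives bright stars depends on the entropy, through a single integral. Burg's entropy passes this test and Shannon's fails it.

[II] Shannon ME sharpens a star on a smooth positive sky, but asymptotically no more than positivity forces.

[III] The accompanying ringing obeys an explicit law. Close to the star it consists of false peaks nearly as sharp as the true one.

Section 2 treats general entropies at fixed $k$. Section 3 describes Shannon ME as $k\to\infty$. Section 4 is a summary, and Section 5 contains the proofs.

## 2 Breakup of the Background

Let $\phi$ be strictly convex and $C^1$ on $(0,\infty)$, with $\phi(0)=\phi(0+)$. Put $p^*=\lim_{y\to\infty}\phi'(y)$ and

$$J_\alpha=\int_1^\infty\big(p^*-\phi'(y)\big)^\alpha\,dy,$$

with $J_\alpha=\infty$ when $p^*=\infty$. We assume $J_{1/2}=\infty$. This condition, of the kind studied in [5], ensures that (1) has a solution, which is then unique.

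**Theorem 1** *Fix $k\ge r$ and an integrable $w\ge0$ with $\int w>0$. Every sequence $\lambda\to\infty$ has a subsequence along which the following holds on $\mathbb T\setminus\{t_1,\dots,t_r\}$.*

*(a) If $J_{3/2}<\infty$, then $\hat x$ converges locally uniformly to a continuous function. The limit is positive if $\phi'(0+)=-\infty$.*

*(b) If $J_{3/2}=\infty$, then $\hat x\to0$ locally uniformly outside a finite set, and $\hat x\,dt$ converges vaguely to a sum of $n$ point masses, where*

$$k-2r<n\le k-r.$$

In case (b), a single star turns any sky into exactly $k-1$ false stars. The usual entropies divide as follows.

| $\phi(y)$ | Fate of the sky |
|---|---|
| $-\log y$, or $-y^\gamma$ with $0<\gamma<1/3$ | remains a positive function |
| $-y^\gamma$ with $1/3\le\gamma<1$ | breaks up |
| $y\log y$, or $y^\gamma$ with $\gamma>1$ | breaks up |

The reason is that the data bound the second moment of each reconstructed star, while its mass tends to infinity. If $J_{3/2}<\infty$, the entropy can produce such a peak from a bounded polynomial $\phi'(\hat x)$. Otherwise that polynomial must blow up, and it then blows up almost everywhere. The exponent $1/3$ is also the familiar threshold for finite variance of the profile $(1+t^2)^{-1/(1-\gamma)}$.

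## 3 The Point-Spread Function

Throughout this section, $\phi(y)=y\log y$, the sky $w$ is positive and $C^2$, and $w$, $a_j$, $t_j$ are fixed. We let $k\to\infty$ and allow $\lambda$ to depend on $k$, subject to $k\lambda\to\infty$. A fixed object, with $\lambda=1$, is included. The *contrast* of the $j$th star is

$$\Lambda_j=\frac{k\lambda a_j}{2\pi w(t_j)}.$$

It compares the flux of the star with that of the sky in an interval of length $2\pi/k$.

### 3.1 A Star and Its Neighbors

Put $S(u)=\sin(u/2)/(u/2)$. Let $\Xi$ be the set of nonzero roots of $S'$, that is, of $\tan(\xi/2)=\xi/2$. The smallest are $\pm8.987\ldots$.

**Theorem 2** *Under the assumptions of this section, put $X_j(u)=\hat x(t_j+u/k)/w(t_j)$.*

*(1) $\Lambda_j^{-1}\log X_j(u)\to-6S'(u)^2$ locally uniformly, with all derivatives.*

*(2) On $[-1,1]$, up to an $L_1$ error $o(\Lambda_j)$, $X_j$ is $2\pi\Lambda_j$ times the normal density with mean $0$ and variance $12/\Lambda_j$.*

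*(3) Fix $\xi\in\Xi$. On $[\xi-1,\xi+1]$, up to an $L_1$ error $o(1)$, $X_j$ is $2\pi(1+4/\xi^2)$ times a normal density with mean $\xi+o(1)$ and variance $(\xi^2+4)/(3\Lambda_j)$.*

*(4) Any nonnegative measures $x'=x'_k$ that fit the data satisfy*

$$\lim_{\eta\to0}\ \limsup_{k\to\infty}\ \frac{k^3}{w(t_j)}\int_{|t-t_j|\le\eta/k}(t-t_j)^2\,dx'\le24\pi,$$

*and ME attains equality.*

### 3.2 The Sidelobe Law

Let $I_0$ and $I_1$ be the modified Bessel functions, and put

$$\mathcal B(A)=A\,I_1(A)/I_0(A).$$

This function is strictly increasing on $[0,\infty)$. It behaves like $A^2/2$ near $0$ and like $A$ near $\infty$. Write $\operatorname{dist}(t)$ for the distance from $t$ to the nearest star, and set

$$\mathcal E(t)=\varepsilon+\sqrt\varepsilon,\qquad\text{where }\ \varepsilon=\frac{k\lambda}{(1+k\operatorname{dist}(t))^2}.$$

**Theorem 3** *Under the assumptions of this section:*

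*(1) $|\log(\hat x/w)|\le C\mathcal E$ on $\mathbb T$ for all large $k$.*

*(2) There are bounded numbers $c_j=c_j(k)$ with $\sum c_j=0$ and the following property. Define $A(t)\ge0$ by*

$$\mathcal B(A(t))=\frac{\lambda}{2\pi k\,w(t)}\left[\sum_j\frac{3a_j}{4\sin^2\frac{t-t_j}2}+\sum_jc_j\cot\frac{t-t_j}2\right]_+.\tag{3}$$

*If $t=t(k)$ satisfies $k\operatorname{dist}(t)\to\infty$, there are phases $\theta=\theta(k)$ such that, locally uniformly in $u$,*

$$\log\frac{\hat x}{w}\Big(t+\frac uk\Big)=A(t)\cos(u-\theta)-\log I_0(A(t))+o(\mathcal E(t)).\tag{4}$$

For a single star, $c_1=0$, so (3) is explicit on the whole circle. For any number of stars, if $t\to t_j$, then (3) reduces to

$$\mathcal B(A)\sim\frac{3\Lambda_j}{k^2(t-t_j)^2}.\tag{5}$$

In both cases $A\asymp\mathcal E$, so the error in (4) is of smaller order than the oscillation.

**Corollary** *Suppose also that $\lambda=o(k)$. Fix $y>1$ and let $A_y$ solve $e^A/I_0(A)=y$. The number of local maxima of $\hat x$ at which $\hat x>yw$ is asymptotic to*

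$$\frac1\pi\sum_j\sqrt{3\Lambda_j/\mathcal B(A_y)}.$$

For $y=2$, this is about $0.93\sqrt{\Lambda_j}$ false peaks per star.

### 3.3 Interpretation

*Sharpening does not require a black sky.* A fixed star is rendered with variance $24\pi w(t_j)/(a_jk^3)$, so its width is of order $k^{-3/2}$. This is consistent with [7], where superresolution means recovery of the whole object. By part (4) of Theorem 2, the sharpening is due to positivity. The entropy spreads the star as far as the data permit.

*Sharpness is no evidence that a peak is real.* To widen the star, ME gathers the nearby sky into points. The first false peak rises to about $0.495\sqrt{\Lambda_j}$ times the sky level. Its width is asymptotically $1.53$ times that of the star.

*Distant sidelobes are nevertheless suppressed.* Take one fixed star in a flat sky, and look at a fixed distance from it. The truncated Fourier series has a ripple of amplitude $a_1/(2\pi|\sin\frac{t-t_1}2|)$, which does not decrease with $k$. By (3), the ME ripple is asymptotically $\sqrt{3/(2\Lambda_1)}$ times as large.

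## 4 Summary

With exact data, Shannon ME renders a bright point on a smooth positive sky in three zones. The center is a Gaussian of maximal width. Around it the sky is replaced by a comb of narrow peaks. About $\sqrt\Lambda$ Rayleigh distances away, if the circle extends that far, the comb turns into a small ripple. The law (5) governs that transition.

The authors of [7] argue that an entropy should be judged by how it performs. Theorem 1 supplies one such test, on which Shannon's entropy and the square-root entropy fail while Burg's succeeds.

The results concern one dimension, exact data and a continuous reconstruction. Theorem 1 asserts convergence along subsequences. In Theorem 3 we have not identified the phases, nor the $c_j$ when $r\ge2$. The $c_j$ affect the leading term only at distances of order one from the stars.

## 5 Proofs

Put $\rho(t)=\prod_j\sin^2\frac{t-t_j}2\in\mathcal T_r$, and let $\rho_j$ be this product without its $j$th factor. To *test* with $f$ is to apply the constraint in (1) to $f$. Testing with nonnegative polynomials that vanish at the stars is a standard device; compare [7, 8, 12].

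### 5.1 Proof of Theorem 1

Let $g$ be the inverse of $\phi'$, extended by zero below $\phi'(0+)$. It is continuous and nondecreasing on $(-\infty,p^*)$, with limits $0$ and $\infty$. If $p^*<\infty$, Fubini's theorem gives, for every $C>0$,

$$\int_0^1t^{2\alpha-1}g(p^*-Ct^2)\,dt<\infty\iff J_\alpha<\infty.\tag{6}$$

We first recall why $\hat x=g(p)$ for some $p\in\mathcal T_k$ with $p<p^*$. Let $\Psi$ be the convex conjugate of $\phi$, so that $\Psi'=g$. The functional $\int p\,dx-\int\Psi(p)\,dt$ is concave and upper semicontinuous on $\mathcal T_k$. It tends to $-\infty$ along every ray, because $g(-\infty)=0$, $g(p^*-)=\infty$ and $\int w>0$. Hence it has a maximizer $p$. If $p$ touched $p^*$, then $\int g(p)=\infty$ by (6) with $\alpha=1/2$, and subtracting a small constant would improve $p$. Thus $p<p^*$, and stationarity says that $g(p)$ fits the data. By strict convexity it is the unique solution of (1).

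Testing with $\rho$ gives

$$\int\rho\hat x=\int\rho w.\tag{7}$$

So the mass of $\hat x$ away from the stars stays bounded. Testing with $\rho_j$ then shows that the mass in every neighborhood of $t_j$ tends to infinity.

#### 5.1.1 (a): The Sky Survives

Here $p^*<\infty$. Put $q=p^*-p>0$. By finite dimensionality, there is $c>0$ with $\int fw\ge c\int f$ for all nonnegative $f\in\mathcal T_k$. Therefore

$$c\int q\le\int q\,dx=\int q\,g(p^*-q).$$

Choose $y_0>0$ with $g(p^*-y_0)\le c/2$, and split the last integral into three parts.

- The set $\{q\le\rho\}$ contributes $O(1)$, by (7).
- The set $\{q>y_0\}$ contributes at most $\frac c2\int q$.
- For $l\ge0$, the set where $\rho<q$ and $4^{-l-1}y_0<q\le4^{-l}y_0$ has measure $O(2^{-l})$. It contributes $O(8^{-l}g(p^*-4^{-l-1}y_0))$. These terms are summable by (6) with $\alpha=3/2$.

Thus $p$ is bounded, and along a subsequence $p\to p_\infty\le p^*$. If $p_\infty(s)=p^*$, then $p_\infty(t)\ge p^*-C(t-s)^2$. When $s$ is not a star, Fatou's lemma, (7) and (6) then contradict $J_{1/2}=\infty$. So $\hat x\to g(p_\infty)$ locally uniformly off the stars. This limit is positive when $g$ is, that is, when $\phi'(0+)=-\infty$.

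#### 5.1.2 (b): The Sky Breaks Up

Suppose $p\to p_\infty$ along a subsequence. Since the mass near $t_1$ diverges, $p_\infty(t_1)=p^*<\infty$. Hence $p_\infty(t)\ge p^*-C(t-t_1)^2$. Fatou's lemma, (7) and (6) give $J_{3/2}<\infty$, a contradiction.

So $\|p\|_\infty\to\infty$, and we may assume $p/\|p\|_\infty\to-q\not\equiv0$. We have $q\ge0$, since otherwise $p\to+\infty$ on an interval, against $p<p^*$ or (7). Therefore $\hat x\to0$ locally uniformly off the zeros of $q$. There are at most $k$ zeros, and they include the stars.

By (7) we may assume that $\rho\hat x\,dt$ converges weakly. The limit is carried by the stars and has atoms at $n\le k-r$ other points $s_l$. Put $f=\rho\prod_l\sin^2\frac{t-s_l}2$. Then $\int f\rho\hat x\to0$. If $n+2r\le k$, testing with $f\rho$ gives $\int f\rho\hat x=\int f\rho w>0$, a contradiction. ∎

### 5.2 Preparation for Theorems 2 and 3

Constants now depend only on $w$, $a_j$ and $t_j$, and $k$ is large. Put

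$$\Phi(y)=e^y-1-y,\qquad\Theta(y)=\min(y^2,|y|).$$

Then $\Theta\le3\Phi$, and $\mathcal B\asymp\Theta$ on $[0,\infty)$. Also $K\Theta(y)\le\Theta(Ky)\le K^2\Theta(y)$ for $K\ge1$. By Bernstein's inequality, any $f\in\mathcal T_k$ has $|f|\ge\|f\|_\infty/2$ on an interval of length $1/k$. Hence

$$\Theta(\|f\|_\infty)\le4k\int\Theta(f)\,dt.\tag{8}$$

#### 5.2.1 Rescaling

Let $w_k$ be the ME reconstruction of the sky alone. We estimate it as in [1]. The polynomial $\log w_k$ minimizes $\int w\,\Phi(p-\log w)$ over $p\in\mathcal T_k$. The Fourier partial sum $f_k$ of $\log w$ has error $O(k^{-2})$ in $L_2$ and $O(k^{-3/2})$ uniformly, and $f_k'$ is bounded. Comparison with $f_k$ gives $\int\Theta(\log w_k-f_k)=O(k^{-4})$. By (8) and Bernstein's inequality,

$$\|\log(w_k/w)\|_\infty=O(k^{-3/2}),\qquad\|w_k'\|_\infty=O(1).\tag{9}$$

Replacing $w$ by $w_k$ does not change the data.

Now set $u=kt$, and regard all functions and measures as $2\pi k$-periodic on $\mathbb R$. Write

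$$X(u)=\hat x(u/k),\quad W(u)=w_k(u/k),\quad L=k\lambda,\quad u_j=kt_j,\quad M_j=La_j.$$

Thus $W\asymp1$ and $|W'|\le C/k$. Let $D(u)=k\operatorname{dist}(u/k)$ and $d=1+D$. Call a function *low-pass* if its spectrum lies in $[-1,1]$. Define

$$v=\log\frac XW,\qquad h=X-W-\sum_jM_j\delta_{u_j},\qquad F=W\Phi(v),\qquad Q=\int_{\rm period}F.$$

The function $v$ is low-pass. All frequencies of $h$ exceed $1$ in absolute value, so $h$ annihilates every integrable low-pass function.

#### 5.2.2 Mass Bounds

Call the intervals $[u_j-1,u_j+1]$ and their periodic translates *cores*. Cut the rest of the line into intervals of length between $1$ and $2$. These intervals and the cores are the *cells*. Put $\|\chi\|_I=\sup_I(|\chi|+|\chi'|+|\chi''|)$.

**Lemma 1** *On a cell $I$ that is not a core, $\int_IX\le C$. On the $j$th core,*

$$\int X=M_j+O(1),\qquad\int(u-u_j)X=O(1),\qquad\int(u-u_j)^2X=O(1).$$

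*Consequently $|\int_I\chi\,dh|\le C\|\chi\|_I$ for every cell. The same holds with $X$ replaced by any nonnegative measure that fits the data.*

**Proof.** With $l=\lfloor k/4\rfloor$, take the Jackson kernel

$$\kappa(u)=\left(\frac{\sin(lu/2k)}{l\sin(u/2k)}\right)^4.$$

It has degree at most $k/2$ in $t$. It satisfies $\kappa(0)=1$, $\kappa\ge c$ on $[-2,2]$, and $\kappa\le C(1+|u|)^{-4}$ for $|u|\le\pi k$. Since $k^2\rho(u/k)\asymp D(u)^2$, testing with $k^2\rho(u/k)\kappa(u-s)$ gives

$$\int_{\rm period}D(u)^2\kappa(u-s)X(u)\,du\le Cd(s)^2.$$

Taking $s$ at the center of a cell proves the first assertion and the second-moment bound.

Next test with $\kappa(u-u_j)\rho_j(u/k)/\rho_j(t_j)$, and with its product by $k\sin\frac{u-u_j}k$. On the $j$th core these equal, respectively,

$$1+\alpha(u-u_j)+O((u-u_j)^2)\quad\text{and}\quad(u-u_j)+O((u-u_j)^2),$$

with $\alpha$ bounded. On the rest of the period centered at $u_j$, both are $O((1+|u-u_j|)^{-3}\min(1,D^2))$, and so contribute $O(1)$. The second function therefore bounds the first moment, and the first then gives the mass. The bound on $h$ follows by Taylor expansion. Only positivity and the data were used. ∎

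Since $F\ge X/2-W$, we obtain $Q\ge cL\to\infty$. If $I$ is not a core and $y=\sup_I|v|$, then

$$\int_I|h|\le C\min(1,y),\qquad\int_IF\le C\Theta(y).\tag{10}$$

For $y\le1$ these bounds are pointwise. For $y>1$ they follow from Lemma 1.

#### 5.2.3 An Identity

Differentiating $F$ gives

$$v'h=F'-G,\qquad G=\frac{W'}WF+\sum_jb_j\delta_{u_j},\qquad b_j=M_jv'(u_j).\tag{11}$$

Because $h$ annihilates $v'$ over a period, $G$ has total mass zero there. With $b=\max|b_j|$, its total variation per period is $O(Q/k+b)$.

For a periodic distribution $f$, let $f_+$ be its positive-frequency part, extended analytically to the upper half-plane. The spectra of $v'$ and $h$ are separated, so $(v'h)_+=v'h_+$. This is Bedrosian's product rule [2]. Cauchy's formula turns (11) into

$$v'(z)h_+(z)=\frac1{2\pi i}\left[\int_{\mathbb R}\frac{F(u)\,du}{(u-z)^2}-\frac1{2k}\int_{\rm period}\cot\frac{u-z}{2k}\,dG(u)\right].\tag{12}$$

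We will see that the left side depends only on the behavior of $X$ near $z$, while the right side also feels the distant stars.

#### 5.2.4 Local Limits

**Lemma 2** *Let $P$ be real, bounded and low-pass. Let $H$ be a real measure with uniformly bounded variation on unit intervals and no spectrum in $(-1,1)$. Fix an integer $n$ and write $\nabla f=f(\cdot+2\pi n)-f$. If $\nabla P\,\nabla H\ge0$, then $\nabla P\,\nabla H=0$.*

**Proof.** Take a low-pass Schwartz function $\chi\ge0$ with $\chi(0)=1$. Take a smooth cutoff $\beta$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. For large $R$, let $\Pi$ be the Fourier multiplier $\beta(R(|\xi|-1))$. Multiplication by $\chi(u/R)$ spreads a spectrum by at most $1/R$. Hence

$$\int\chi(u/R)\,\nabla P\,d(\nabla H)=\int\chi(u/R)\,(\Pi\nabla P)(\Pi\nabla H)\,du.$$

The symbol of $\nabla$ vanishes at $\pm1$, so the kernel of $\Pi\nabla$ is $O(R^{-2}(1+|u|/R)^{-2})$. Thus $\Pi\nabla P$ and $\Pi\nabla H$ are uniformly $O(1/R)$, and the integral is $O(1/R)$. Apply Fatou's lemma. ∎

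Define $E(u)>0$ by

$$\Theta(E)=Q/d^2+b/d.$$

Then $E(s+u)\le(1+|u|)^2E(s)$, and $E\ge1$ on the cores.

**Lemma 3** *Suppose that $|v|\le KE$ everywhere, where $K=K(k)\ge1$. Let $s=s(k)$ satisfy $d(s)\to\infty$, and put $N=KE(s)$. Along a subsequence, there are $\theta$ and $0\le A=O(N)$ such that*

$$v(s+u)=A\cos(u-\theta)-\log I_0(A)+o(N),\tag{13}$$

*locally uniformly with all derivatives, and*

$$\pi W(s)\mathcal B(A)=\int_{|u-s|>d(s)/2}\frac{F(u)\,du}{(u-s)^2}-\frac1{2k}\int_{d(s)/2<|u-s|\le\pi k}\cot\frac{u-s}{2k}\,dG(u)+o(\Theta(N)).\tag{14}$$

*Both integral terms in (14) are $O(\Theta(E(s)))$.*

**Proof.** *Compactness.* Put $N_1=\min(1,N)$, so that $\Theta(N)=NN_1$. Pass to a subsequence on which $N\to N_\infty\in[0,\infty]$, $W(s)\to w_0$, and

$$\frac{v(s+\cdot)}N\to P,\qquad\frac{h(s+\cdot)}{N_1}\to H,\qquad\frac{F(s+\cdot)}{\Theta(N)}\to\mathcal F.$$

The functions $v(s+u)/N$ are low-pass and bounded by $(1+|u|)^2$. They are reproduced by convolution with a fixed band-limited Schwartz function, so they form a normal family of entire functions. The limit $P$ is low-pass, with $|P|\le1$.

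The other two limits exist vaguely by (10), and have uniformly bounded variation on unit intervals. For every cell, Lemma 1 and (10) give

$$\Big|\int_I\chi\,dh\Big|\le C\min(1,K\sup_IE)\,\|\chi\|_I\le CN_1(1+\operatorname{dist}(s,I))^2\,\|\chi\|_I.$$

So the convergence to $H$ holds against all Schwartz functions, and $H$ has no spectrum in $(-1,1)$. Near $s$ we have $|G|\le CF/k$, so (11) gives $P'H=\mathcal F'$.

*Classification.* There are three cases.

1. If $N_\infty=0$, then $H=w_0P$.
2. If $0<N_\infty<\infty$, then $H=w_0(e^{N_\infty P}-1)/\min(1,N_\infty)$.
3. If $N_\infty=\infty$, then $P\le0$ by Lemma 1, and $H=\nu-w_0$ with $\nu\ge0$ carried by $\{P=0\}$.

In each case $\nabla P\,\nabla H\ge0$, so Lemma 2 applies. In the first two cases it makes $P$ periodic with period $2\pi$. Thus $P=\alpha+A'\cos(u-\theta)$ with $A'\ge0$, and $\alpha$ is determined by the fact that $H$ has mean zero.

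In the third case $\nu\ne0$, since $H$ has no spectrum at $0$. Choose $\theta$ in its support. Now

$$\nabla P\,\nabla H=-P(\cdot+2\pi n)\,\nu-P\,\nu(\cdot+2\pi n),$$

and both terms are nonnegative. Hence $P$ vanishes, necessarily doubly, on $\theta+2\pi\mathbb Z$. As $|P(z)|\le e^{|\operatorname{Im}z|}$, the quotient $P(z)/(1-\cos(z-\theta))$ is entire and bounded. So $P=A'(\cos(u-\theta)-1)$ with $A'\ge0$. If $A'>0$, then $\nu$ lives on $\theta+2\pi\mathbb Z$, so its Fourier transform is $1$-periodic up to a phase. That transform equals $2\pi w_0\delta_0$ on $(-1,1)$, so every atom of $\nu$ has mass $2\pi w_0$.

Taking $A=NA'$ gives (13) in all three cases.

*The local terms.* Suppose $A'>0$. Then $H$ is $2\pi$-periodic, and in each case its coefficient of $e^{i(u-\theta)}$ is $w_0\lim I_1(A)/(N_1I_0(A))$. The measure $\mathcal F$ is also periodic, since its derivative is periodic and its mass on unit intervals is bounded.

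Write $H=H_++H_-$. The product $P'H_+$ has only nonnegative frequencies, and $P'H_-$ only nonpositive ones. Since $P'H=\mathcal F'$, the difference $P'H_+-(\mathcal F')_+$ is the constant term of $P'H_+$. Evaluating at $i$,

$$P'(i)H_+(i)-\frac1{2\pi i}\int\frac{d\mathcal F(u)}{(u-i)^2}=-\frac i2\,w_0\lim\frac{\mathcal B(A)}{\Theta(N)}.\tag{15}$$

If $A'=0$, then $P'=0$ and $\mathcal F$ is constant, so every term of (15) is zero.

*Passage to the limit.* Put $z=s+i$ in (12) and divide by $\Theta(N)$. The value $h_+(s+i)$ is the integral of $h(s+\cdot)$ against a fixed Schwartz function: use the multiplier $e^{-\xi}$, cut off smoothly between $0$ and $1/2$. So the left side of (12) tends to the first term of (15).

On $|u-s|\le d(s)/2$ there are no cores and $|v|\le4N$. By (10), this part of the $F$ integral tends to the integral in (15). The same part of the $G$ term is $O(k^{-1}\log k)$.

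Before division, the remaining parts are $O(Q/d(s)^2+b/d(s))=O(\Theta(E(s)))$, because $d(s)\le Ck$. Replacing $z$ by $s$ changes them by $O(\Theta(E(s))/d(s))$. Combining these facts with (15) gives (14). ∎

#### 5.2.5 A Priori Bounds

The next argument follows the blow-up method of Gidas and Spruck [9], with Lemma 3 in the role of a Liouville theorem.

**Lemma 4** *We have $|v|\le CE$ and $b\le CQ/k$.*

**Proof.** Let $K=\max|v|/E$ be attained at $s$, and suppose $K\to\infty$ along a subsequence. By (8),

$$K\Theta(E(s))\le\Theta(\|v\|_\infty)\le CQ\le Cd(s)^2\,\Theta(E(s)).$$

So $d(s)\to\infty$ and Lemma 3 applies. The right side of (14) is $o(\Theta(N))$, since $\Theta(E(s))\le\Theta(N)/K$. Hence $A=o(N)$, and (13) contradicts $|v(s)|=N$.

Next suppose $kb/Q\to\infty$. Passing to a subsequence, we have $|b_j|=b$ for a fixed $j$, with $b_j$ of fixed sign. Apply Lemma 3, with $K$ constant, at $s=u_j\pm\eta k$ for a small fixed $\eta$. Then $\Theta(N)\asymp b/k$, and the terms of (14) involving $F$ are $O(Q/k^2)=o(b/k)$. The atoms of $G$ contribute

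$$\frac1{2k}\big(\pm b_j\cot(\eta/2)+O(b)\big),$$

where the $O(b)$ is uniform for small $\eta$. A suitable sign and $\eta$ make this less than $-b/k$. That contradicts $\mathcal B\ge0$. ∎

Thus $\Theta(E)\asymp Q/d^2$. By (10), for $T\ge3$,

$$\int_{{\rm period}\,\cap\,\{D>T\}}F\le CQ/T.\tag{16}$$

### 5.3 Proof of Theorem 2

Write $w_j=w(t_j)$. Pass to a subsequence on which $L/Q\to\ell<\infty$ and, for each $j$,

$$v(u_j+\cdot)/Q\to-q_j,\qquad u^2X(u_j+u)\,du\to\sigma_j.$$

The first limit is one of entire functions. Lemma 4 shows that $q_j$ is low-pass and $O((1+|u|)^{-2})$. Lemma 1 gives $q_j\ge0$, and also $q_j(0)=0$, since the mass near $u_j$ diverges. The measure $\sigma_j$ is carried by the zeros of $q_j$. Put $V_j=\sigma_j\{0\}$. From $F=X-W-Wv$ we get the vague limit

$$F(u_j+\cdot)/Q\to\ell a_j\delta_0+w_jq_j.\tag{17}$$

Suppose $\chi$ is smooth, $\chi(0)=\chi'(0)=0$, and $\sum_n\|\chi\|_{[n,n+1]}<\infty$. Lemma 1 controls the tails uniformly, so

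$$\int\chi(u-u_j)\,dh(u)\to\int\frac{\chi(u)}{u^2}\,d\sigma_j-w_j\int\chi.\tag{18}$$

We use (18) twice. First, center (11) at $u_j$, divide by $Q$, and integrate against $u\psi(u)$, where $\psi$ is a smooth cutoff equal to $1$ near $0$. By Lemma 1 we may replace $v'u\psi/Q$ by its $C^2$ limit $-q_j'u\psi$. Since $q_j'$ vanishes at the zeros of $q_j$, the left side tends to

$$-V_jq_j''(0)+w_j\int q_j'u\psi.$$

By (17), and because $G/Q\to0$, the right side tends to $-\ell a_j+w_j\int q_j'u\psi$. Therefore

$$V_jq_j''(0)=\ell a_j.\tag{19}$$

Second, let $f\ge0$ be integrable and low-pass, with $f(0)=0$. It meets the conditions of (18), being reproduced by convolution with a Schwartz function. Since $h$ annihilates $f(\cdot-u_j)$,

$$w_j\int f=\int\frac f{u^2}\,d\sigma_j\ge\tfrac12V_jf''(0),\tag{20}$$

with equality for $f=q_j$. Thus $w_j\int q_j=\ell a_j/2$ by (19). Now (16) and (17) give $1=\frac32\ell\sum a_j$. So $\ell>0$, whence $V_j>0$ and $q_j''(0)>0$. Moreover, $Q\asymp L$, and

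$$\text{the mass of }F\text{ near }u_j\text{ is }\big(\tfrac32+o(1)\big)M_j,\tag{21}$$

where "near" means within any distance that tends to infinity and is $o(k)$.

Every nonnegative integrable low-pass $f$ can be written as

$$f(u)=\Big|\int_{-1/2}^{1/2}\gamma(\omega)e^{i\omega u}\,d\omega\Big|^2,\qquad\gamma\in L_2.$$

This is the Fejér–Riesz–Akhiezer factorization [3, §7.5]. If $f(0)=0$, Cauchy–Schwarz gives

$$\tfrac12f''(0)=\Big|\int\omega\gamma\Big|^2\le\frac1{12}\int|\gamma|^2=\frac1{24\pi}\int f,$$

with equality exactly for the multiples of $S'^2$. Taking $f=S'^2$ in (20) gives $V_j\le24\pi w_j$, and taking $f=q_j$ gives the reverse inequality. Hence $V_j=24\pi w_j$, and $q_j$ is a multiple of $S'^2$. By (19), $Qq_j''(0)\sim\Lambda_j/12$. Since $S''(0)=-1/12$, this means $Qq_j/\Lambda_j\to6S'^2$. The limits do not depend on the subsequence, and $\log W$ is bounded with all derivatives. This proves (1).

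Laplace's method now gives Gaussian peaks at the zeros of $S'$. At $0$, the mass is given by Lemma 1. That lemma also puts the mean within $O(1/\Lambda_j)$ of $0$, which is negligible beside the standard deviation. This proves (2).

At $\xi\in\Xi$ we have $S(\xi)^2=4/(\xi^2+4)$ and $S''(\xi)=-S(\xi)/4$. The second derivative of $6S'^2$ there is $3/(\xi^2+4)$, which gives the variance in (3). To find the mass, use the equality in (20) with

$$f(u)=\big(S(u-\xi)-S(\xi)S(u)\big)^2.$$

This function vanishes to fourth order at $0$. It also vanishes at every other $\xi'\in\Xi$, because the addition formula for the sine gives $S(\xi'-\xi)=S(\xi)S(\xi')$. Since $\int S(u-\xi)S(u)\,du=2\pi S(\xi)$,

$$\int f=2\pi(1-S(\xi)^2),\qquad f(\xi)=(1-S(\xi)^2)^2.$$

The limiting mass of $X_j$ at $\xi$ is therefore $2\pi/(1-S(\xi)^2)=2\pi(1+4/\xi^2)$. This proves (3).

Finally, (18) and the equality in (20) hold for the subsequential limits of any nonnegative fits, by Lemma 1. Take $f=144S'^2$, for which $\int f=24\pi$ and $f=u^2(1+O(u^2))$. This gives the bound in (4), and $V_j=24\pi w_j$ shows that ME attains it. ∎

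### 5.4 Proof of Theorem 3

Since $Q\asymp L$, we have $E(kt)\asymp\mathcal E(t)$. Also $\mathcal E\ge c\sqrt L/k$, so the error in (9) is uniformly $o(\mathcal E)$. Part (1) now follows from Lemma 4.

For part (2), divide the period into arcs according to the nearest star. Let $\lambda c_j$ be the $G$-mass of the $j$th arc. Then $\sum c_j=0$, and the $c_j$ are bounded by Lemma 4.

Apply Lemma 3 at $s=kt$, with $K$ constant. By (16) and (21), $F$ has mass $(\frac32+o(1))M_j$ within $\sqrt{d(s)}$ of $u_j$, and mass $o(L)$ on the rest of the period. On that remainder, $G$ has variation $o(\lambda)$. Using

$$\sum_n(u_j+2\pi kn-s)^{-2}=\Big(2k\sin\frac{t-t_j}2\Big)^{-2},$$

we can write (14) as

$$\pi W(s)\mathcal B(A)=\frac\lambda{2k}\left[\sum_j\frac{3a_j}{4\sin^2\frac{t-t_j}2}+\sum_jc_j\cot\frac{t-t_j}2\right]+o(\Theta(N)).$$

Since $\mathcal B\ge0$, it follows that $\mathcal B(A)=\mathcal B(A(t))+o(\Theta(N))$.

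Along the subsequence, $y\mapsto\mathcal B(Ny)/\Theta(N)$ converges locally uniformly to a strictly increasing function. Hence $A=A(t)+o(N)$. As $\log I_0$ is $1$-Lipschitz, (13) gives (4). Every subsequence has a further subsequence on which this holds. Choosing the best phase for each $k$ therefore gives (4) along the full sequence. ∎

### 5.5 Proof of the Corollary

By part (1) of Theorem 3, the maxima in question have $D\le C\sqrt L=o(k)$. Where $1\ll D\le C\sqrt L$, (5) applies and $A\asymp E\ge c$. The expansion (13) holds with two derivatives, and the first two derivatives of $\log W$ are $O(1/k)$. Successive maxima of $X$ in this range are therefore $2\pi+o(1)$ apart. Where $D$ is bounded, there are boundedly many maxima, by part (1) of Theorem 2.

So the region $D\le\eta\sqrt L$ contains only $O(\eta\sqrt L)$ maxima. For $\eta\sqrt L\le D\le C\sqrt L$, (4) shows that the value of $\hat x/w$ at a maximum is $e^A/I_0(A)+o(1)$. This is strictly increasing in $A$. By (5), it crosses $y$ at

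$$|u-u_j|\sim\sqrt{3\Lambda_j/\mathcal B(A_y)}.$$

Count the maxima on both sides of each star, and let $\eta\to0$. ∎
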